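# Two Nats per Measurement: Sharp Bounds on the Data Dependence of Posterior Covariances in Log-Concave Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Bayesian design for sparse linear models is steered by the posterior covariance, and it differs from classical design because this matrix depends on the data. We find the exact worst case of several measures of this dependence, for exact posteriors under log-concave priors and linear measurements with Gaussian noise.

Suppose that $m$ adaptively chosen measurements have information gain $\mathcal I$. Half the expected drop in the log determinant of the covariance then exceeds $\mathcal I$ by at most $2m(1-e^{-2\mathcal I/m})$, and this is best possible for every $m$ and $\mathcal I$. The excess is below two nats per measurement, in any dimension and at any noise level. For a fixed design and data drawn from the model, every function of the posterior covariance that is 1-Lipschitz in the affine-invariant metric has variance at most 8, however many measurements are taken. This constant is also optimal, and a deterministic version holds for all data.

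These results come from a curvature correction to the third moment bound for log-concave densities, which we derive from Letwin's inequality for quadratic forms. The two-nat upper bound extends to generalized linear models.

---

## 1 Introduction

In a linear model with Gaussian prior and noise, the posterior covariance is known before any data arrive. Measurements can then be planned in advance at no loss (Chaloner and Verdinelli, 1995; Traub et al., 1988). Sparsity priors change this. Their posterior covariance reacts to the observations, and sequential design methods use the reaction to choose the next measurement (Seeger and Nickisch, 2008; Braun et al., 2014).

Seeger and Nickisch (2008) made this approach scalable. They showed that, for super-Gaussian sites, log-concavity is what makes their variational relaxation convex. They score a design by a difference of Gaussian entropies, that is, of log determinants. They regard the data dependence of the covariance as an essential feature, and they note that their score omits the non-Gaussian spread of a new measurement's effect into other directions. Neither the dependence nor the spread is quantified there.

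Both effects could conceivably grow with the number $n$ of unknowns, since one observation can change all $n$ eigenvalues of the covariance. The entropy of a log-concave density is within $O(n)$ of the Gaussian value. This is equivalent to the slicing theorem (Bobkov and Madiman, 2011; Klartag and Lehec, 2025), and the sharp bound is about $0.42\,n$ nats (OpenAI, 2026). For an image, that error dwarfs the information in a measurement.

We show that the errors before and after a measurement cancel, up to two nats on average. We also determine the worst-case error at every value of the information gain, and we bound the fluctuations of the covariance independently of both $n$ and $m$.

Our one deep input is the variance inequality of Letwin (2026). It implies a third moment bound, which Bizeul et al. (2026) used to prove the Kannan–Lovász–Simonovits (KLS) conjecture. Inserted into stochastic localization (Eldan, 2013), that bound gives an error of at most four times the information gain, which diverges as the noise vanishes. The new step is to show that third moments shrink in the directions where the posterior is dominated by the Gaussian likelihood. The correction we obtain has exactly the form needed to telescope along any adaptive experiment.

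Section 2 sets up the model. Section 3 proves the corrected third moment bound and treats fixed designs. Section 4 treats sequential designs and optimality of the constants. Extensions follow in Section 5, and consequences for design in Section 6. Longer proofs are in the appendix.

## 2 Log-Concave Linear Models. Gaussian Design Scores

Unless stated otherwise, $\boldsymbol u\in\mathbb R^n$ has a log-concave density $P(\boldsymbol u)$, with mean $\boldsymbol h$ and covariance $\boldsymbol\Sigma$. The main example is the sparse linear model prior $P(\boldsymbol u)\propto\prod_i t_i(\boldsymbol b_i^T\boldsymbol u)$ with log-concave sites, such as the Laplace prior $P(\boldsymbol u)\propto e^{-\|\boldsymbol B\boldsymbol u\|_1}$. We observe

$$y_k=\boldsymbol x_k^T\boldsymbol u+\varepsilon_k,\qquad k=1,\dots,m, \tag{1}$$

with independent $\varepsilon_k\sim N(0,\sigma^2)$.

In a *sequential design*, $\boldsymbol x_k$ is a bounded measurable function of $y_1,\dots,y_{k-1}$. In a *fixed design*, it is constant. The matrix with rows $\boldsymbol x_k^T$ is $\boldsymbol X$. We write $\boldsymbol h_y$ and $\boldsymbol\Sigma_y$ for the exact posterior mean and covariance. Expectations are under the model, and logarithms are natural. Posteriors are again log-concave, so our results can be applied from any stage of an experiment onwards.

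The information gain and its Gaussian counterpart are

$$\mathcal I=\mathrm H[P(\boldsymbol u)]-\mathrm E\,\mathrm H[P(\boldsymbol u|\boldsymbol y)],\qquad \mathcal S=\tfrac12\log|\boldsymbol\Sigma|-\tfrac12\mathrm E\log|\boldsymbol\Sigma_y|.$$

Let $\mathrm D[P]$ be the smallest relative entropy from $P$ to a Gaussian, so that $\mathrm D[P]=\frac12\log|2\pi e\boldsymbol\Sigma|-\mathrm H[P]$. Let $Q$ denote the model with the same design rule and the prior $N(\boldsymbol h,\boldsymbol\Sigma)$. Then

$$\begin{aligned}\mathcal S-\mathcal I&=\mathrm D[P(\boldsymbol u)]-\mathrm E\,\mathrm D[P(\boldsymbol u|\boldsymbol y)]\\&=\mathrm{KL}[P(\boldsymbol y)\,\|\,Q(\boldsymbol y)]+\mathrm E\,\mathrm{KL}[N(\boldsymbol h_y,\boldsymbol\Sigma_y)\,\|\,Q(\boldsymbol u|\boldsymbol y)].\end{aligned} \tag{2}$$

The first line follows from the definitions. For the second, the two models share their likelihood, so the chain rule gives

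$$\mathrm D[P(\boldsymbol u)]=\mathrm{KL}[P(\boldsymbol y)\|Q(\boldsymbol y)]+\mathrm E\,\mathrm{KL}[P(\boldsymbol u|\boldsymbol y)\|Q(\boldsymbol u|\boldsymbol y)].$$

Since $\log Q(\boldsymbol u|\boldsymbol y)$ is quadratic in $\boldsymbol u$, the last relative entropy equals $\mathrm D[P(\boldsymbol u|\boldsymbol y)]$ plus the one between Gaussians in (2).

Thus $\mathcal S-\mathcal I$ is the total error of the Gaussian model in predicting the data, the posterior mean and the posterior covariance. For a fixed design, we also have

$$\mathcal I\le\tfrac12\log|\boldsymbol I+\sigma^{-2}\boldsymbol X\boldsymbol\Sigma\boldsymbol X^T|\le\mathcal S. \tag{3}$$

The left inequality is the maximum entropy property of Gaussians. The right one follows from concavity of $\log|\cdot|$, because the posterior mean is at least as accurate as the best linear estimator. Up to a factor of two, the middle term is the score of Seeger and Nickisch (2008, Sect. 6.1), evaluated at the exact covariance. Its distance from $\mathcal S$ is the spread which that score omits.

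### 2.1 Results Used

We use standard filtering theory and three results on log-concave densities.

**Prékopa (1973).** Marginals of log-concave functions are log-concave.

**Brascamp and Lieb (1976).** Under a density $e^{-\phi}$ with $\phi$ smooth and $\nabla^2\phi\succ\boldsymbol 0$, a locally Lipschitz $f\in L^2$ satisfies $\mathrm{Var}[f]\le\mathrm E[\nabla f^T(\nabla^2\phi)^{-1}\nabla f]$. A density which is $e^{-\|\boldsymbol w\|^2/2}$ times a log-concave function has covariance at most $\boldsymbol I$.

**Letwin (2026, Theorem 1.2).** For every log-concave density and every symmetric $\boldsymbol M$,

$$\mathrm{Var}\big[(\boldsymbol u-\boldsymbol h)^T\boldsymbol M(\boldsymbol u-\boldsymbol h)\big]\le8\,\mathrm{tr}(\boldsymbol M\boldsymbol\Sigma\boldsymbol M\boldsymbol\Sigma). \tag{4}$$

Letwin states this for $\boldsymbol h=\boldsymbol 0$, $\boldsymbol\Sigma=\boldsymbol I$, and (4) follows by an affine change of variables. The case $\boldsymbol M=\boldsymbol\Sigma^{-1}$ is due to Chen and Klartag, and an anisotropic version was also found by Bizeul; see the account in Bizeul et al. (2026).

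## 3 Convexity Properties of the Marginal Likelihood

The derivative of a posterior covariance with respect to the data is a third moment. We first bound such moments, and then use the bound to strengthen the log-concavity of $P(\boldsymbol y)$.

### 3.1 Third Moments under Curvature

For a density with mean $\boldsymbol h$, define

$$\boldsymbol T(\boldsymbol x)=\mathrm E\big[\boldsymbol x^T(\boldsymbol u-\boldsymbol h)\,(\boldsymbol u-\boldsymbol h)(\boldsymbol u-\boldsymbol h)^T\big].$$

**Theorem 1** *Let $P(\boldsymbol u)=e^{-\boldsymbol u^T\boldsymbol C\boldsymbol u/2}\rho(\boldsymbol u)$ be a probability density with covariance $\boldsymbol\Sigma$, where $\boldsymbol C\succeq\boldsymbol 0$ and $\rho$ is log-concave. Then $\boldsymbol C\preceq\boldsymbol\Sigma^{-1}$, and for all $\boldsymbol x$,*

$$\big\|\boldsymbol\Sigma^{-1/2}\boldsymbol T(\boldsymbol x)\boldsymbol\Sigma^{-1/2}\big\|_F^2\le8\,\boldsymbol x^T(\boldsymbol\Sigma-\boldsymbol\Sigma\boldsymbol C\boldsymbol\Sigma)\boldsymbol x. \tag{5}$$

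We prove this in Appendix A.1. The first claim is classical, and the case $\boldsymbol C=\boldsymbol 0$ of (5) is Letwin's. The subtracted term is new.

The idea is to take many independent copies of $\boldsymbol u$ and remove the Gaussian factor along their normalized sum only. This preserves log-concavity and has a vanishing effect on each copy, but it inflates the fluctuations of the sum. A quadratic form correlated with the sum inherits those fluctuations, and (4) limits them.

### 3.2 Fixed Designs

We measure distances between covariance matrices by

$$\delta(\boldsymbol S,\boldsymbol S')=\|\log(\boldsymbol S^{-1/2}\boldsymbol S'\boldsymbol S^{-1/2})\|_F.$$

This is the geodesic distance for the line element $\|\boldsymbol S^{-1/2}(d\boldsymbol S)\boldsymbol S^{-1/2}\|_F$ (Bhatia, 2007, Ch. 6). It does not depend on the linear coordinates chosen for $\boldsymbol u$.

**Theorem 2** *Consider (1) with a log-concave prior and a fixed design. Let $\phi(\boldsymbol y)=-\log P(\boldsymbol y)$ and $\boldsymbol e_y=\boldsymbol y-\boldsymbol X\boldsymbol h_y$.*

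1. *For all $\boldsymbol y$ and all directions $\boldsymbol v\in\mathbb R^m$,*
$$\big\|\boldsymbol\Sigma_y^{-1/2}(\partial_{\boldsymbol v}\boldsymbol\Sigma_y)\boldsymbol\Sigma_y^{-1/2}\big\|_F^2\le8\,\boldsymbol v^T\nabla^2\phi(\boldsymbol y)\,\boldsymbol v.$$
2. *For all $\boldsymbol y,\boldsymbol y'$,*
$$\delta(\boldsymbol\Sigma_y,\boldsymbol\Sigma_{y'})^2\le8\sigma^{-2}(\boldsymbol y-\boldsymbol y')^T(\boldsymbol e_y-\boldsymbol e_{y'}).$$
3. *If $F$ is 1-Lipschitz with respect to $\delta$ and $\boldsymbol y\sim P(\boldsymbol y)$, then $\mathrm{Var}[F(\boldsymbol\Sigma_y)]\le8$.*

For the proof, rescale so that $\sigma=1$. The posterior is proportional to $e^{\boldsymbol y^T\boldsymbol X\boldsymbol u-\|\boldsymbol X\boldsymbol u\|^2/2}P(\boldsymbol u)$. With $\boldsymbol Z=\boldsymbol X\boldsymbol\Sigma_y\boldsymbol X^T$, differentiation gives

$$\nabla\phi=\boldsymbol e_y,\qquad\nabla^2\phi=\boldsymbol I-\boldsymbol Z,\qquad\partial_{\boldsymbol v}\boldsymbol\Sigma_y=\boldsymbol T(\boldsymbol X^T\boldsymbol v),$$

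where $\boldsymbol T$ is computed under the posterior. Theorem 1 with $\boldsymbol C=\boldsymbol X^T\boldsymbol X$ bounds the left side of (1.) by $8\boldsymbol v^T(\boldsymbol Z-\boldsymbol Z^2)\boldsymbol v$. Since $\boldsymbol Z-\boldsymbol Z^2\preceq\boldsymbol I-\boldsymbol Z$, part (1.) follows. Integrating along the segment from $\boldsymbol y'$ to $\boldsymbol y$ and applying Cauchy–Schwarz gives (2.).

For (3.), first let $F$ be bounded, and put $f(\boldsymbol y)=F(\boldsymbol\Sigma_y)$. By (1.), $\nabla f\nabla f^T\preceq8\nabla^2\phi$ almost everywhere. Hence $\nabla f^T(\nabla^2\phi+\epsilon\boldsymbol I)^{-1}\nabla f\le8$ for all $\epsilon>0$. Apply the Brascamp–Lieb inequality to the density proportional to $e^{-\phi-\epsilon\|\boldsymbol y\|^2/2}$, and let $\epsilon\to0$. For unbounded $F$, truncate and apply Fatou's lemma to $\frac12\mathrm E(f(\boldsymbol y)-f(\boldsymbol y'))^2$, with $\boldsymbol y'$ an independent copy of $\boldsymbol y$. ∎

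Prékopa's theorem says that $\phi$ is convex, and part (1.) adds a remainder term. Related estimates with unspecified constants can be obtained from the formula of Ball et al. (2003) for second derivatives of marginals, combined with the KLS theorem. Eldan and Klartag (2014) relate covariances to the deficit in the Brunn–Minkowski inequality. Part (3.) resembles a bound of Klartag and Kolesnikov (2015) for Hessians of optimal transport potentials.

We give two examples. The logarithm of each ordered eigenvalue is 1-Lipschitz for $\delta$. The same holds for the design score $\log|\boldsymbol I+\boldsymbol X_*\boldsymbol S\boldsymbol X_*^T|$ of a candidate with $k$ rows, after division by $\sqrt k$. This score therefore has standard deviation at most $\sqrt{8k}$ over data sets, whatever the size of the image or of the existing design.

Part (2.) does not require the data to follow the model. Take the Laplace prior, with $\boldsymbol B$ of full column rank, and let $\boldsymbol y=\boldsymbol X\boldsymbol u_*+\boldsymbol\varepsilon$ for arbitrary $\boldsymbol u_*$ and $\boldsymbol\varepsilon$. Since $\phi$ is even and convex, $\nabla\phi(\boldsymbol 0)=\boldsymbol 0$ and $\boldsymbol y^T\nabla\phi(\boldsymbol y)\le\phi(2\boldsymbol y)-\phi(\boldsymbol 0)$. In the integral for $P(2\boldsymbol y)$, shift $\boldsymbol u$ by $2\boldsymbol u_*$, apply the triangle inequality, and average over $\pm\boldsymbol u$. This shows that

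$$\phi(2\boldsymbol y)-\phi(\boldsymbol 0)\le2\|\boldsymbol B\boldsymbol u_*\|_1+2\sigma^{-2}\|\boldsymbol\varepsilon\|^2.$$

Hence the squared distance from $\boldsymbol\Sigma_y$ to the covariance at zero data is at most $16(\|\boldsymbol B\boldsymbol u_*\|_1+\sigma^{-2}\|\boldsymbol\varepsilon\|^2)$.

## 4 The Error of the Gaussian Score

For a sequential design, $P(\boldsymbol y)$ need not be log-concave, so the previous argument does not apply. We follow the posterior through the experiment instead.

### 4.1 Sequential Designs

Let $d=\sigma^{-2}\,\mathrm E\,\mathrm{tr}(\boldsymbol X\boldsymbol\Sigma_y\boldsymbol X^T)$. This is the expected effective number of parameters in the sense of Spiegelhalter et al. (2002).

**Theorem 3** *For every log-concave prior, every sequential design in (1), and every $\sigma>0$,*

$$0\le\mathcal S-\mathcal I\le2d\le2m\big(1-e^{-2\mathcal I/m}\big). \tag{6}$$

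*In particular, $\mathcal I\le\mathcal S\le\min\{\mathcal I+2m,\;5\mathcal I\}$.*

For the proof, take $\sigma=1$ and spread the $k$-th measurement over the time interval $(k-1,k]$. On this interval, put $\boldsymbol x=\boldsymbol x(t)=\boldsymbol x_k$ and observe

$$dY_t=\boldsymbol x^T\boldsymbol u\,dt+dw_t,$$

where $w$ is a Brownian motion independent of $\boldsymbol u$. The increments $y_k=Y_k-Y_{k-1}$ follow (1). Given the path up to time $t$, the posterior is

$$P_t(\boldsymbol u)\propto\exp\Big(\boldsymbol u^T\!\int_0^t\boldsymbol x\,dY-\tfrac12\boldsymbol u^T\boldsymbol C_t\boldsymbol u\Big)P(\boldsymbol u),\qquad\boldsymbol C_t=\int_0^t\boldsymbol x\boldsymbol x^T\,ds.$$

In particular, $P_m=P(\boldsymbol u|\boldsymbol y)$ and $\boldsymbol C_m=\boldsymbol X^T\boldsymbol X$. This process is stochastic localization with a rank one control (Eldan, 2013).

Let $\boldsymbol\Sigma_t$ and $\boldsymbol T_t=\boldsymbol T(\boldsymbol x(t))$ be computed under $P_t$, and put $\hat{\boldsymbol T}_t=\boldsymbol\Sigma_t^{-1/2}\boldsymbol T_t\boldsymbol\Sigma_t^{-1/2}$. With $\beta$ the innovation Brownian motion, the filtering equation reads $d\,\mathrm E_t[f]=\mathrm{Cov}_t[f,\boldsymbol x^T\boldsymbol u]\,d\beta_t$ (Liptser and Shiryaev, 2001, Ch. 8). Applied to first and second moments, it yields

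$$d\boldsymbol\Sigma_t=\boldsymbol T_t\,d\beta_t-\boldsymbol\Sigma_t\boldsymbol x\boldsymbol x^T\boldsymbol\Sigma_t\,dt. \tag{7}$$

The formula of Duncan (1970), applied to each measurement given the earlier ones, gives

$$2\mathcal I=\mathrm E\int_0^m\boldsymbol x^T\boldsymbol\Sigma_t\boldsymbol x\,dt. \tag{8}$$

By Itô's formula,

$$\begin{aligned}d\log|\boldsymbol\Sigma_t|&=\mathrm{tr}\hat{\boldsymbol T}_t\,d\beta_t-\big(\boldsymbol x^T\boldsymbol\Sigma_t\boldsymbol x+\tfrac12\|\hat{\boldsymbol T}_t\|_F^2\big)dt,\\ d\,\mathrm{tr}(\boldsymbol C_t\boldsymbol\Sigma_t)&=\mathrm{tr}(\boldsymbol C_t\boldsymbol T_t)\,d\beta_t+\boldsymbol x^T(\boldsymbol\Sigma_t-\boldsymbol\Sigma_t\boldsymbol C_t\boldsymbol\Sigma_t)\boldsymbol x\,dt.\end{aligned}$$

All stochastic integrals here are square integrable martingales. Indeed, $\boldsymbol x$ and $\boldsymbol C_t$ are bounded, $\boldsymbol u$ has moments of all orders, and Theorem 1 gives $(\mathrm{tr}\hat{\boldsymbol T}_t)^2\le8n\,\boldsymbol x^T\boldsymbol\Sigma_t\boldsymbol x$. Taking expectations,

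$$\mathcal S-\mathcal I=\tfrac14\,\mathrm E\int_0^m\|\hat{\boldsymbol T}_t\|_F^2\,dt,\qquad d=\mathrm E\int_0^m\boldsymbol x^T(\boldsymbol\Sigma_t-\boldsymbol\Sigma_t\boldsymbol C_t\boldsymbol\Sigma_t)\boldsymbol x\,dt. \tag{9}$$

Theorem 1 compares exactly these two integrands. Hence $0\le\mathcal S-\mathcal I\le2d$.

It remains to bound $d$. Fix $k$, and put $a(t)=\mathrm E[\boldsymbol x_k^T\boldsymbol\Sigma_{k-1+t}\boldsymbol x_k]$ for $t\in[0,1]$. We may assume $a>0$, since otherwise this step contributes nothing. By (7),

$$-a'(t)=\mathrm E(\boldsymbol x_k^T\boldsymbol\Sigma_{k-1+t}\boldsymbol x_k)^2\ge a(t)^2.$$

Since $\boldsymbol C_{k-1+t}\succeq t\boldsymbol x_k\boldsymbol x_k^T$, the step contributes at most $\int_0^1(a+ta')\,dt=a(1)$ to $d$. Also $(1/a)'\ge1$, so that $0<1/a(t)\le1/a(1)-1+t$. The contribution of the step to (8) is therefore

$$2\mathcal I_k=\int_0^1a(t)\,dt\ge-\log(1-a(1)).$$

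Thus $d\le\sum_k(1-e^{-2\mathcal I_k})$, and Jensen's inequality completes the proof. ∎

### 4.2 Optimality of the Bounds

**Theorem 4**

1. *For every $m\ge1$ and $\iota>0$, there is a sequence of log-concave priors of growing dimension, with fixed designs of $m$ rows, such that $\mathcal I\to\iota$ and $\mathcal S-\mathcal I\to2m(1-e^{-2\iota/m})$.*
2. *The constant 8 cannot be reduced in Theorem 1 or in any part of Theorem 2.*
3. *Let $t:\mathbb R\to(0,\infty)$ be bounded and continuous. Consider all priors of the form*
$$P(\boldsymbol u)\propto e^{-\|\boldsymbol y_0-\boldsymbol X_0\boldsymbol u\|^2/2}\prod_i t(\boldsymbol b_i^T\boldsymbol u),$$
*with $\boldsymbol X_0$ of full column rank. Then $\mathcal S-\mathcal I$ is bounded over all these priors and all single measurements if and only if $t$ is log-concave.*

The proof is in Appendix A.2. By part (1.), the right side of (6) is the exact worst case as a function of $m$ and $\mathcal I$. Both the two nats and the factor five in Theorem 3 are therefore optimal. The priors in part (3.) are posteriors of the sparse linear model after earlier measurements. The property of a site that bounds the error is thus the same one that Seeger and Nickisch (2008) found to govern convexity of variational inference.

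## 5 Extensions

### 5.1 Generalized Linear Models

Replace (1) by a model in which, given the past and $\boldsymbol u$, the law of $y_k$ depends on $\boldsymbol u$ only through $s_k=\boldsymbol x_k^T\boldsymbol u$. We call this a *generalized measurement*. It includes logistic, Poisson and quantized observations, and the likelihood need not be log-concave. For an exact observation, $\mathrm D$ is computed within the affine subspace that carries the posterior, and is zero for a point.

**Theorem 5** *For every log-concave prior and any $m$ adaptively chosen generalized measurements,*

$$\mathrm E\,\mathrm D[P(\boldsymbol u|\boldsymbol y)]\ge\mathrm D[P(\boldsymbol u)]-2m.$$

*If $\mathcal I<\infty$, this says that $\mathcal S\le\mathcal I+2m$.*

We begin with one exact measurement. Use orthonormal coordinates $\boldsymbol u=(\boldsymbol z,s)$, and let $y=s+\varepsilon$. By Theorem 1, $\mathrm{Var}[s|y]\le\sigma^2$, so $|\boldsymbol\Sigma_y|\le\sigma^2|\mathrm{Cov}[\boldsymbol z|y]|$. Also $\mathcal I=\mathrm H[y]-\frac12\log(2\pi e\sigma^2)$. Theorem 3 now gives

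$$\tfrac12\log|\boldsymbol\Sigma|-\tfrac12\mathrm E\log|\mathrm{Cov}[\boldsymbol z|y]|-\mathrm H[y]+\tfrac12\log(2\pi e)\le2.$$

Let $\sigma\to0$, realizing $y$ as $s+w_t/t$ with $t=\sigma^{-2}$. By martingale convergence, $\mathrm{Cov}[\boldsymbol z|y]\to\mathrm{Cov}[\boldsymbol z|s]$ almost surely and in $L^1$. Bounding $\log|\boldsymbol S|$ by the Lipschitz functions $\log|\boldsymbol S+\epsilon\boldsymbol I|$ shows that

$$\limsup\mathrm E\log|\mathrm{Cov}[\boldsymbol z|y]|\le\mathrm E\log|\mathrm{Cov}[\boldsymbol z|s]|.$$

Lower semicontinuity of relative entropy to a Gaussian gives $\limsup\mathrm H[y]\le\mathrm H[s]$. Hence

$$\tfrac12\log|\boldsymbol\Sigma|-\tfrac12\mathrm E\log|\mathrm{Cov}[\boldsymbol z|s]|-\mathrm H[s]+\tfrac12\log(2\pi e)\le2. \tag{10}$$

The left side equals $\mathrm D[P(\boldsymbol u)]-\mathrm E\,\mathrm D[P(\boldsymbol z|s)]$.

In the general case, let $P^{(k)}$ be the law of $\boldsymbol u$ given $y_1,s_1,\dots,y_k,s_k$. This is the prior conditioned on an affine subspace, so it is log-concave there. A measurement either leaves $P^{(k)}$ unchanged or is covered by (10). Thus $\mathrm E\,\mathrm D[P^{(m)}]\ge\mathrm D[P(\boldsymbol u)]-2m$.

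Given $\boldsymbol y$, the matrix $\boldsymbol X$ is fixed, and $P^{(m)}$ is obtained by conditioning $P(\boldsymbol u|\boldsymbol y)$ on $\boldsymbol X\boldsymbol u$. Since conditionals of Gaussians are Gaussian, the chain rule yields $\mathrm D[P(\boldsymbol u|\boldsymbol y)]\ge\mathrm E[\mathrm D[P^{(m)}]\,|\,\boldsymbol y]$. ∎

### 5.2 Relationship to Convex Geometry

Applying (10) to $n$ successive coordinates gives $\mathrm D[P]\le2n$, the slicing theorem. Inequality (10) is thus a refinement of that theorem which holds one hyperplane at a time. By Theorem 4, the best constant for one measurement is 2, although the best constant per dimension is about $0.42$.

Theorem 2 also has a noiseless form. Fix a convex body and a nonzero subspace, and take the section parallel to the subspace through a uniformly random point of the body. *Every function of the covariance of this section that is 1-Lipschitz for $\delta$ has variance at most 8, in every dimension and codimension.*

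To see this, measure all coordinates orthogonal to the subspace, with noise. Passing to a principal submatrix does not increase the line element of $\delta$, so Theorem 2, (3.), applies to the block belonging to the subspace. Let $\sigma\to0$, and use martingale convergence and Fatou's lemma.

## 6 Bayesian Experimental Design

A sequential design profits by measuring where the data have increased the variance. Our bounds limit the supply of such directions, which leads to explicit comparisons with fixed designs. For exactly sparse signals, limits on adaptivity were proved by Arias-Castro et al. (2013).

**Corollary 6** *Let the prior be log-concave, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.*

1. *Every estimator based on $m$ adaptive generalized measurements satisfies $\mathrm E\|\hat{\boldsymbol u}-\boldsymbol u\|^2\ge\sum_{j>7m}\lambda_j$.*
2. *Let $\mathcal X$ be a bounded set of $m\times n$ matrices. In model (1), a sequential design with $\boldsymbol X\in\mathcal X$ almost surely has information gain at most 12 times the supremum over fixed designs in $\mathcal X$.*

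The proof is in Appendix A.3. The sum in (1.) is the error of linear reconstruction from $7m$ exactly measured principal components. The set $\mathcal X$ in (2.) can encode hardware constraints.

Part (1.) also gives a guarantee for the rule of measuring along the leading eigenvector of the current covariance (Seeger and Nickisch, 2008, Sect. 6.2), when covariances and measurements are exact. The function $\tau_k(\boldsymbol\Sigma)=\sum_{j>k}\lambda_j(\boldsymbol\Sigma)$ is concave and monotone. After measuring along the leading eigenvector $\boldsymbol v$, we have $\mathrm E\boldsymbol\Sigma_y\preceq\boldsymbol\Sigma-\lambda_1\boldsymbol v\boldsymbol v^T$, and so $\mathrm E\,\tau_{k-1}(\boldsymbol\Sigma_y)\le\tau_k(\boldsymbol\Sigma)$. By induction, $7m$ steps of this rule are at least as accurate as $m$ steps of any sequential design.

## 7 Discussion

Under a log-concave prior, the entropy of a posterior can differ from the Gaussian value by order $n$. The expected entropy differences that drive experimental design are far more stable. In the model (1), their worst-case error is exactly the right side of (6). For fixed designs, any single Lipschitz function of the covariance fluctuates by a constant.

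The results have three limitations. They concern exact posterior moments, so the error of a variational or Lanczos estimate is a separate matter. Apart from Theorem 1 and Theorem 2, (1.) and (2.), they average over data drawn from the model, and natural images need not follow a log-concave model. Finally, optimality refers to the class of all log-concave priors. Smaller constants may hold for a particular Laplace prior, and we do not claim that 7 and 12 are optimal.

A natural next question concerns the operator norm. Theorem 2 shows that the logarithm of the largest posterior eigenvalue has bounded variance, but it does not locate that eigenvalue relative to the prior spectrum.

## A Further Details

### A.1 Proof of Theorem 1

Substitute $\boldsymbol u=\boldsymbol h+\boldsymbol\Sigma^{1/2}\tilde{\boldsymbol u}$. This replaces $\boldsymbol C$ by $\boldsymbol\Sigma^{1/2}\boldsymbol C\boldsymbol\Sigma^{1/2}$ and $\boldsymbol x$ by $\boldsymbol\Sigma^{1/2}\boldsymbol x$, while linear terms in the exponent are absorbed into $\rho$. We may therefore assume $\boldsymbol h=\boldsymbol 0$ and $\boldsymbol\Sigma=\boldsymbol I$.

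**Exponential moments.** By Prékopa's theorem, the density of $\boldsymbol w=\boldsymbol C^{1/2}\boldsymbol u$ on the range of $\boldsymbol C$ is $e^{-\|\boldsymbol w\|^2/2}$ times a log-concave function. The same is true of all its exponential tilts, so they all have covariance at most $\boldsymbol I$. This gives $\boldsymbol C\preceq\boldsymbol I$. Integrating the Hessian of the log moment generating function also gives

$$\mathrm E\,e^{\boldsymbol z^T\boldsymbol w}\le e^{\|\boldsymbol z\|^2/2}\quad\text{for all }\boldsymbol z.$$

Let $\boldsymbol u_1,\dots,\boldsymbol u_N$ be independent copies of $\boldsymbol u$, and $\bar{\boldsymbol u}=N^{-1/2}\sum_j\boldsymbol u_j$. The same bound holds for $\boldsymbol C^{1/2}\bar{\boldsymbol u}$. Averaging it over $\boldsymbol z\sim N(\boldsymbol 0,\gamma\boldsymbol I)$ yields

$$\mathrm E\,e^{\gamma\bar{\boldsymbol u}^T\boldsymbol C\bar{\boldsymbol u}/2}\le(1-\gamma)^{-n/2},\qquad0<\gamma<1. \tag{11}$$

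**Removing the curvature.** Fix $\theta\in(0,1)$, and define a density on $\mathbb R^{nN}$ by

$$P_N(\boldsymbol u_1,\dots,\boldsymbol u_N)\propto e^{\theta\bar{\boldsymbol u}^T\boldsymbol C\bar{\boldsymbol u}/2}\prod_jP(\boldsymbol u_j).$$

The quadratic form $\sum_j\boldsymbol u_j^T\boldsymbol C\boldsymbol u_j-\theta\bar{\boldsymbol u}^T\boldsymbol C\bar{\boldsymbol u}$ is nonnegative by Cauchy–Schwarz, hence convex. So $P_N$ is log-concave. Moments under $P_N$ carry a subscript $N$, and we let $N\to\infty$ with $n$ fixed.

By (11), the weight $e^{\theta\bar{\boldsymbol u}^T\boldsymbol C\bar{\boldsymbol u}/2}$ is bounded in $L^p$ of the product law for some $p>1$. Suppose that, under the product law, $V_N$ is bounded in every $L^q$ and $(V_N,\bar{\boldsymbol u})$ converges in distribution to $(V,\boldsymbol g)$. Here $\boldsymbol g\sim N(\boldsymbol 0,\boldsymbol I)$. Uniform integrability then gives

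$$\mathrm E_N[V_N]\to\frac{\mathrm E[Ve^{\theta\boldsymbol g^T\boldsymbol C\boldsymbol g/2}]}{\mathrm E[e^{\theta\boldsymbol g^T\boldsymbol C\boldsymbol g/2}]}. \tag{12}$$

Under the reweighting on the right, $\boldsymbol g\sim N(\boldsymbol 0,(\boldsymbol I-\theta\boldsymbol C)^{-1})$.

**The covariance of $P_N$.** Put $\boldsymbol a_N=\mathrm E_N[\boldsymbol u_1]$. By (12) and exchangeability,

$$\sqrt N\boldsymbol a_N\to\boldsymbol 0,\qquad\boldsymbol S_N'':=\mathrm{Cov}_N[\bar{\boldsymbol u}]\to(\boldsymbol I-\theta\boldsymbol C)^{-1}.$$

Applying (12) to the entries of $N^{-1}\sum_j\boldsymbol u_j\boldsymbol u_j^T$ shows that $\mathrm{Cov}_N[\boldsymbol u_1]\to\boldsymbol I$. With $\boldsymbol J=N^{-1}\boldsymbol 1\boldsymbol 1^T$, exchangeability forces the full covariance to have the form

$$(\boldsymbol I_N-\boldsymbol J)\otimes\boldsymbol S_N'+\boldsymbol J\otimes\boldsymbol S_N''.$$

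Its diagonal blocks are $(1-1/N)\boldsymbol S_N'+\boldsymbol S_N''/N$. Hence $\boldsymbol S_N'\to\boldsymbol I$.

**The quadratic form.** Fix a symmetric $\boldsymbol M$, and put

$$\boldsymbol c=\mathrm E[(\boldsymbol u^T\boldsymbol M\boldsymbol u)\boldsymbol u],\qquad F_N=N^{-1/2}\sum_j(\boldsymbol u_j^T\boldsymbol M\boldsymbol u_j-\mathrm{tr}\boldsymbol M).$$

Under the product law, $F_N$ is bounded in every $L^q$. By the central limit theorem, $(F_N,\bar{\boldsymbol u})$ converges to $(\boldsymbol c^T\boldsymbol g+F',\boldsymbol g)$, where $F'$ is Gaussian and independent of $\boldsymbol g$. So (12) gives

$$\lim\mathrm{Var}_N[F_N]\ge\boldsymbol c^T(\boldsymbol I-\theta\boldsymbol C)^{-1}\boldsymbol c.$$

The form $\tilde F_N=N^{-1/2}\sum_j(\boldsymbol u_j-\boldsymbol a_N)^T\boldsymbol M(\boldsymbol u_j-\boldsymbol a_N)$ equals $F_N-2\boldsymbol a_N^T\boldsymbol M\bar{\boldsymbol u}$ plus a constant, so it has the same limiting variance. Applying (4) to $P_N$,

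$$\mathrm{Var}_N[\tilde F_N]\le8\Big(\frac{N-1}N\mathrm{tr}\big[(\boldsymbol M\boldsymbol S_N')^2\big]+\frac1N\mathrm{tr}\big[(\boldsymbol M\boldsymbol S_N'')^2\big]\Big)\to8\|\boldsymbol M\|_F^2.$$

Therefore $\boldsymbol c^T(\boldsymbol I-\theta\boldsymbol C)^{-1}\boldsymbol c\le8\|\boldsymbol M\|_F^2$. Since $\mathrm{tr}(\boldsymbol M\boldsymbol T(\boldsymbol x))=\boldsymbol x^T\boldsymbol c$, Cauchy–Schwarz gives

$$\big(\mathrm{tr}\,\boldsymbol M\boldsymbol T(\boldsymbol x)\big)^2\le8\|\boldsymbol M\|_F^2\;\boldsymbol x^T(\boldsymbol I-\theta\boldsymbol C)\boldsymbol x.$$

Take $\boldsymbol M=\boldsymbol T(\boldsymbol x)$ and let $\theta\to1$. ∎

### A.2 Proof of Theorem 4

We turn a quadratic statistic of many independent variables into an extra coordinate. This is a simple instance of the suspension idea of Bizeul et al. (2026).

A standardized exponential variable $\xi$ has $\mathrm{Var}[\xi^2]=8$. Multiply its density by a very wide Gaussian and standardize again. This gives a density $e^{-V}$ with mean 0 and variance 1, such that $V(s)-\eta s^2$ is convex for some $\eta>0$, and $\kappa=\mathrm{Var}[\xi^2]$ is as close to 8 as we like.

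Let $\boldsymbol\xi\in\mathbb R^N$ have independent coordinates with this density. Put $w=\eta\|\boldsymbol\xi\|^2+\zeta$, where $\zeta$ is an independent unit exponential variable. Then $\boldsymbol u=(\boldsymbol\xi,w)$ has the log-concave density

$$\exp\Big(-\sum_j\big(V(\xi_j)-\eta\xi_j^2\big)-w\Big)\,\mathrm I_{\{w\ge\eta\|\boldsymbol\xi\|^2\}}.$$

We take the single measurement $y=w/\sqrt{\mathrm{Var}[w]}+\varepsilon$.

Let $\boldsymbol z\in\mathbb R^{N-1}$ be orthonormal coordinates for the projection of $\boldsymbol\xi$ onto $\boldsymbol 1^\perp$. The posterior is invariant under permutations of the $\xi_j$. Given $y$, the vector $\boldsymbol z$ therefore has mean zero, has covariance $\alpha(y)\boldsymbol I$ for a scalar $\alpha(y)$, and is uncorrelated with $(\boldsymbol 1^T\boldsymbol\xi,w)$. The same holds under the prior, with $\alpha=1$. In particular, $\mathrm E\alpha(y)=1$. Define

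$$G=\frac{\|\boldsymbol z\|^2-(N-1)}{\sqrt{N-1}},\qquad g=\mathrm E[G|y]=\sqrt{N-1}\,(\alpha-1).$$

We have $\|\boldsymbol z\|^2=\|\boldsymbol\xi\|^2-N^{-1}(\boldsymbol 1^T\boldsymbol\xi)^2$ and $\mathrm{Var}[w]=\eta^2\kappa N+1$. Hence $G$ and $g$ are bounded in $L^4$, and $\mathrm{Cov}[g,y]=\mathrm{Cov}[G,y]\to\sqrt\kappa$ as $N\to\infty$. Since $\mathrm{Var}[y]=1+\sigma^2$,

$$\liminf\mathrm E g^2\ge\kappa/(1+\sigma^2). \tag{13}$$

**Part (1.).** The score $\mathcal S$ splits over the two diagonal blocks. The observation depends only on the block $(\boldsymbol 1^T\boldsymbol\xi,w)$, which by (2) contributes at least $\mathcal I$. Using $a-\log(1+a)\ge a^2/2-|a|^3/3$ for $a>-1$, we obtain

$$\mathcal S-\mathcal I\ge\frac{N-1}2\,\mathrm E[\alpha-1-\log\alpha]\ge\frac14\mathrm Eg^2-\frac{\mathrm E|g|^3}{6\sqrt{N-1}}.$$

Choose $\sigma$ so that $\iota=\frac12\log(1+\sigma^{-2})$. Then $\mathcal I\le\iota$ by (3), and $1/(1+\sigma^2)=1-e^{-2\iota}$. Along a diagonal sequence with $N\to\infty$ and $\kappa\to8$, (13) gives $\liminf(\mathcal S-\mathcal I)\ge2(1-e^{-2\iota})$. Theorem 3 then forces equality in the limit, and also $\mathcal I\to\iota$. For general $m$, take $m$ independent copies, each with $\iota/m$ in place of $\iota$.

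**Part (2.).** Let $F(\boldsymbol S)=(N-1)^{-1/2}\log|\boldsymbol S_{zz}|$, where $\boldsymbol S_{zz}$ is the block belonging to $\boldsymbol z$. This function is 1-Lipschitz for $\delta$, and $F(\boldsymbol\Sigma_y)=\sqrt{N-1}\log\alpha$. Now $F(\boldsymbol\Sigma_y)-g\to0$ in probability, $\mathrm Eg=0$, and $g^2$ is uniformly integrable. Truncation and (13) give

$$\liminf\mathrm{Var}[F(\boldsymbol\Sigma_y)]\ge\kappa/(1+\sigma^2),$$

which can be made arbitrarily close to 8. So Theorem 2, (3.), is optimal. A smaller constant in Theorem 1 or in Theorem 2, (1.), would carry over to (3.) through our proof. A smaller constant in (2.) would carry over to (1.) on letting $\boldsymbol y'\to\boldsymbol y$.

**Part (3.).** If $t$ is log-concave, Theorem 3 applies. Otherwise $f=-\log t$ is continuous, bounded below and not convex, so $f(c+a)+f(c-a)<2f(c)$ for some $c$ and $a$. For all small $\eta>0$, the even coercive function

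$$\psi_\eta(s)=f(c+s)+f(c-s)+\eta s^2$$

is not minimized at zero. The function $\eta\mapsto\min\psi_\eta$ is concave, and every minimizer $s$ supplies the supergradient $s^2$. Choose a small $\eta$ at which this function is differentiable. The minimizers are then exactly $\pm s_0$, for some $s_0>0$.

Consider the prior on $\mathbb R^2$ proportional to

$$e^{-(u_0-c)^2/(2\epsilon^2)-N\eta u_1^2}\,\big[t(u_0+u_1)\,t(u_0-u_1)\big]^N.$$

As $\epsilon\to0$ and then $N\to\infty$, the law of $u_1$ converges to the uniform law on $\{\pm s_0\}$, together with its second moment. Measure $y=u_1+\varepsilon$. The limiting squared error of the estimator $s_0\,\mathrm{sign}(y)$ is at most $2s_0^2e^{-s_0^2/(2\sigma^2)}$. Since $\mathrm E\boldsymbol\Sigma_y\preceq\boldsymbol\Sigma$,

$$\mathcal S\ge\frac12\log\frac{|\boldsymbol\Sigma|}{|\mathrm E\boldsymbol\Sigma_y|}\ge\frac12\log\frac{\mathrm{Var}[u_1]}{\mathrm E\,\mathrm{Var}[u_1|y]}.$$

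Together with the left inequality of (3), which holds for any prior, this gives

$$\liminf(\mathcal S-\mathcal I)\ge\frac{s_0^2}{4\sigma^2}-\frac12\log2-\frac12\log\Big(1+\frac{s_0^2}{\sigma^2}\Big).$$

The right side is unbounded as $\sigma\to0$. ∎

### A.3 Proof of Corollary 6

We work in coordinates where $\boldsymbol h=\boldsymbol 0$ and $\boldsymbol\Sigma=\boldsymbol I$, and put $r=\mathrm E\|\boldsymbol h_y\|^2=n-\mathrm E\,\mathrm{tr}\boldsymbol\Sigma_y$.

**Part (1.).** Assume $7m<n$, as otherwise there is nothing to prove. Revealing more can only increase $r$. We may thus assume that all $s_k$ are observed exactly. By Gram–Schmidt, adding a new direction whenever a query is redundant, we may also take the $\boldsymbol x_k$ to be orthonormal.

Let $v_k$ be the variance of $s_k$ given the past, and let $\boldsymbol S_k$ be the posterior covariance on the remaining $n-k$ dimensions. By (10) and the maximum entropy bound for $s_k$,

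$$\mathrm E\log|\boldsymbol S_k|\ge\mathrm E\log|\boldsymbol S_{k-1}|-\mathrm E\log v_k-4.$$

The increments of the posterior mean are orthogonal in $L^2$, and the $k$-th has conditional variance $v_k$ along $\boldsymbol x_k$. Hence $\sum_k\mathrm Ev_k\le r$. Using $\mathrm{tr}\boldsymbol S_m\ge n-m+\log|\boldsymbol S_m|$ and Jensen's inequality,

$$r\le m-\mathrm E\log|\boldsymbol S_m|\le5m+m\log(r/m).$$

Since $7-\log7>5$, it follows that $r\le7m$.

The matrix $\boldsymbol M=\mathrm{Cov}[\boldsymbol h_y]$ thus satisfies $\boldsymbol 0\preceq\boldsymbol M\preceq\boldsymbol I$ and $\mathrm{tr}\boldsymbol M\le7m$. Choose the axes along the prior eigenvectors. The minimal squared error in the original coordinates is then $\sum_j\lambda_j(1-M_{jj})\ge\sum_{j>7m}\lambda_j$.

**Part (2.).** Take $\sigma=1$, and for $b>0$ put

$$\mathcal G(b)=\tfrac12\mathrm E\log|\boldsymbol I+b\boldsymbol X^T\boldsymbol X|=\tfrac12\mathrm E\int_0^m\boldsymbol x^T(\boldsymbol C_t+b^{-1}\boldsymbol I)^{-1}\boldsymbol x\,dt.$$

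Set $\mathcal G(0)=0$. By (7), $r=\mathrm E\int_0^m\boldsymbol x^T\boldsymbol\Sigma_t^2\boldsymbol x\,dt$. For $\boldsymbol H=\boldsymbol C_t+\boldsymbol I/4$, we have

$$2\boldsymbol x^T\boldsymbol\Sigma_t\boldsymbol x\le\boldsymbol x^T\boldsymbol\Sigma_t\boldsymbol H\boldsymbol\Sigma_t\boldsymbol x+\boldsymbol x^T\boldsymbol H^{-1}\boldsymbol x.$$

Integrating, and using (8) and (9), gives

$$2\mathcal I+d\le2\mathcal G(4)+r/4. \tag{14}$$

For $b\ge0$, the matrix $(\boldsymbol I+b\boldsymbol C_m)\boldsymbol\Sigma_y$ has positive eigenvalues, so its log determinant is at most its trace minus $n$. Taking expectations and applying Theorem 3,

$$r+2\mathcal G(b)\le bd+2\mathcal S\le(b+4)d+2\mathcal I. \tag{15}$$

Inserting the case $b=0$ into (14) gives $\mathcal I\le\frac43\mathcal G(4)$. The case $b=4$, together with $d\le2\mathcal I$, gives $\mathcal G(4)\le9\mathcal I$. The value of $\mathcal G(4)$ for a sequential design is an average of its values for fixed designs in $\mathcal X$. Applying the first bound to the sequential design and the second to the fixed ones yields the factor 12. ∎
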